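# A short proof of the convergence theorem for the Qi–Sun–Zhou smoothing Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Qi, Sun and Zhou on their smoothing Newton method for box constrained variational inequalities. The smoothed projection is an expectation of exact projections. Its linearization is therefore an average of affine pieces of the projection, and the determinant of the Newton matrix is an average of principal minors. Near a solution, one tail probability controls both averages, so neither semismoothness nor generalized Jacobians are needed. Under the original $P$- or $P_0$-matrix hypotheses, every accumulation point of the iterates is a solution. If an accumulation point is R-regular, the iterates converge to it superlinearly. This holds for any smoothing density with a finite absolute mean, provided it is positive in the $P_0$ case. The rate is quadratic if, in addition, the Jacobian of the problem is locally Lipschitz continuous and the density has tail mass $O(t^{-2})$, as the three densities of the original theorem do.

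**Key words.** variational inequalities – smoothing Newton method – principal minors – quadratic convergence

## 1. Introduction

Let $X=\{y\in\mathbb R^n: a\le y\le b\}$, where $-\infty\le a_i<b_i\le\infty$ for $i\in N:=\{1,\dots,n\}$. Let $F$ be a continuously differentiable map from an open set containing $X$ into $\mathbb R^n$. The box constrained variational inequality (BVI) asks for $y^*\in X$ with

$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X.$$

The nonlinear complementarity problem is the case $X=\mathbb R^n_+$. If $\Pi$ is the Euclidean projection onto $X$, the solutions are the points $\Pi(x)$ for which $x$ satisfies Robinson's normal equation $F(\Pi(x))+x-\Pi(x)=0$ [16].

Chen and Mangasarian [1] and Gabriel and Moré [7] smoothed the projection by convolution with a density. This gives a map $p(u,x)\in X$, depending on a parameter $u\in\mathbb R^n$, with $p(0,x)=\Pi(x)$. Chen, Qi and Sun [3] built a globally and superlinearly convergent method on such approximations. Qi, Sun and Zhou [14] then took $u$ as an unknown and applied a perturbed Newton method to

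$$H(z):=\begin{pmatrix}u\\ G(z)\end{pmatrix}=0,\qquad G(z):=F(p(z))+x-p(z),\qquad z=(u,x). \tag{1}$$

Their main result, [14, Theorem 10], concerns three particular densities. It gives global convergence under $P$- or $P_0$-matrix conditions, superlinear convergence at an R-regular accumulation point, and quadratic convergence if $F'$ is also locally Lipschitz continuous.

The local part of their proof runs through nonsmooth analysis. Strong semismoothness is verified separately for each of the three smoothing functions, and is transferred to $H$ by the composition theorems of [6, 10]. The Clarke Jacobian of $H$ is then examined, and bounds on the inverse Jacobians and on the error are taken from [15] and [11]. Nonsingularity in the $P$, $P_0$ and R-regular cases rests on three further cited results. Sun and Qi [17] and Qi and Sun [13], the works closest to ours after [14], extended the approach to general smoothing functions and constraint sets. Qi, Shapiro and Ling [12] studied semismoothness of integral functions. The later analyses of the method known to us, including the recent one for semidefinite programs in [9], also use semismoothness and generalized Jacobians.

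In this paper we replace that apparatus by two averaging identities, (6) and (11), and one probability estimate, (8). The argument treats all densities at once and never uses a closed form of $p$. It proves all of [14, Theorem 10] from calculus, dominated convergence and elementary facts about determinants. The abstract Theorems 4, 8 and 9 of [14] follow as well.

Several ingredients are known. The $x$-derivative of $p$ is in [7]. Identity (6) is a probabilistic form of the classical expansion in principal minors (see [4]). Reading regularity as a common sign of determinants is Robinson's coherent orientation [16]. That Newton's method needs only a remainder estimate and bounded inverses goes back to Kummer [8]; see also [2]. The global part is the usual Armijo argument, with the invariant set of [14]. In view of [13, 17], we claim no priority for allowing general densities or for the statement of Proposition 2. Our contribution is the proof, chiefly Sect. 3, where the remainder estimate and the bounded inverses come from the same event.

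Sect. 2 computes $H'$ and its determinant, and Sect. 3 gives the two estimates near a solution. Sect. 4 recalls the algorithm. Sects. 5 and 6 prove its global and local convergence, and Sect. 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbb E$ and $\mathbb P$ for expectation and probability. We put $Z:=\mathbb R^n_{++}\times\mathbb R^n$. The submatrix of $M$ with rows in $\mathcal A$ and columns in $\mathcal B$ is $M_{\mathcal A\mathcal B}$, and the empty matrix has determinant $1$. A $P$-matrix ($P_0$-matrix) is a square matrix whose principal minors are all positive (nonnegative). The notation $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

## 2. Some preliminaries

Throughout, $\rho$ is a probability density on $\mathbb R$ with $\kappa:=\int|s|\rho(s)\,ds<\infty$. Its tail mass satisfies

$$\tau(t):=\int_{|s|\ge t}\rho(s)\,ds\le\frac1t\int_{|s|\ge t}|s|\rho(s)\,ds=o(1/t)\qquad(t\to\infty). \tag{2}$$

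For the quadratic rate we shall use the stronger condition

$$\tau(t)=O(1/t^2)\qquad(t\to\infty). \tag{3}$$

The smoothing functions (16), (18) and (20) of [14] are generated by the following densities. All three satisfy (3), and the first two are positive everywhere.

*Example 1 (neural networks).* $\rho(s)=e^{-s}/(1+e^{-s})^2\le e^{-|s|}$, so $\tau(t)\le2e^{-t}$.

*Example 2 (Chen–Harker–Kanzow–Smale).* $\rho(s)=2/(s^2+4)^{3/2}\le2/|s|^3$, so $\tau(t)\le2/t^2$.

*Example 3 (uniform).* $\rho$ is the indicator function of $[-\frac12,\frac12]$, so $\tau(t)=0$ for $t\ge\frac12$.

Let $s_1,\dots,s_n$ be independent random variables with density $\rho$, and let $S:=\operatorname{diag}(s_1,\dots,s_n)$. The Gabriel–Moré smoothing of $\Pi$ used in (1) is

$$p(z):=\mathbb E\,\Pi(Y),\qquad Y=Y(z):=x-S|u|,$$

where $|u|$ is taken componentwise. Clearly $p(z)\in X$ and $p(0,x)=\Pi(x)$. The map $z\mapsto\Pi(Y(z))$ has Lipschitz constant $1+\|S\|$, whose expectation is at most $1+n\kappa$. Hence $p$ is Lipschitz continuous and $H$ is continuous.

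To each $z\in Z$ we attach a random index set, a random diagonal matrix and a deterministic matrix:

$$\mathcal A:=\{i\in N:a_i<Y_i<b_i\},\qquad D:=\operatorname{diag}(\mathbf 1_{i\in\mathcal A}),\qquad M:=F'(p(z)).$$

**Lemma 1.** *The maps $p$ and $H$ are continuously differentiable on $Z$, with*

$$p'(z)(v,h)=\mathbb E[D(h-Sv)], \tag{4}$$

$$H'(z)(v,h)=\big(v,\ h+(M-I)\,p'(z)(v,h)\big). \tag{5}$$

*Moreover, $H'$ is bounded on bounded subsets of $Z$.*

*Proof.* Fix $z\in Z$. Each $Y_i$ has a density, so almost surely no $Y_i$ equals $a_i$ or $b_i$. For each such outcome, $D$ is constant near $z$, and $\Pi(Y(\cdot))$ is affine near $z$ with derivative $(v,h)\mapsto D(h-Sv)$. These linear maps, and all difference quotients, are bounded in norm by $1+\|S\|$. Dominated convergence therefore gives both (4) and the continuity of $p'$ at $z$. The chain rule gives (5). The last claim holds because $p'$ is bounded and $F'\circ p$ is continuous on $\mathbb R^{2n}$. □

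**Proposition 1.** *For $z\in Z$,*

$$\det H'(z)=\mathbb E\det M_{\mathcal A\mathcal A}. \tag{6}$$

*In particular, $H'(z)$ is nonsingular in each of the following cases:*

*(i) $M$ is a $P$-matrix;*

*(ii) $M$ is a $P_0$-matrix, $\rho$ is positive everywhere, and for each $i$ at least one of $a_i,b_i$ is finite.*

*Proof.* Put $T:=I+(M-I)D$. By (4) and (5), $H'(z)$ is block triangular with diagonal blocks $I$ and $\mathbb ET$. The $j$th column of $T$ is that of $M$ if $j\in\mathcal A$, and that of $I$ otherwise. Hence $\det T=\det M_{\mathcal A\mathcal A}$. This column depends only on $s_j$, so the columns are independent. Each term of the Leibniz formula contains one entry from each column, and therefore $\det\mathbb ET=\mathbb E\det T$. This proves (6).

In case (i), the right side of (6) is positive. In case (ii), it is at least $\mathbb P(\mathcal A=\emptyset)=\prod_i\mathbb P(Y_i\notin(a_i,b_i))>0$. □

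## 3. Estimates near a solution

Fix a zero $z^*=(0,x^*)$ of $H$. Put $y^*:=\Pi(x^*)$ and $M^*:=F'(y^*)$, and note that $x^*=y^*-F(y^*)$. Let

$$\mathcal I:=\{i:a_i<x_i^*<b_i\},\qquad\mathcal J:=\{i:x_i^*=a_i\text{ or }x_i^*=b_i\}.$$

In this section $\varepsilon:=\|z-z^*\|$, and the symbols $O$ and $o$ refer to $z\to z^*$ with $z\in Z$.

Choose $r>0$ so that, for every $i$, each of $a_i,b_i$ either equals $x_i^*$ or is at distance at least $2r$ from it. Let $B$ be the event that $|Y_i-x_i^*|\ge2r$ for some $i$. *Outside $B$, every strict inequality between $x_i^*$ and $a_i$ or $b_i$ remains true with $Y_i$ in place of $x_i^*$.* In particular,

$$\mathcal I\subseteq\mathcal A\subseteq\mathcal I\cup\mathcal J\quad\text{outside }B. \tag{7}$$

For $\varepsilon\le r$ we have $|Y_i-x_i^*|\le r+\varepsilon|s_i|$. So, by (2),

$$\mathbb P(B)\le n\,\tau(r/\varepsilon)=o(\varepsilon),\qquad\text{and}\quad\mathbb P(B)=O(\varepsilon^2)\ \text{ if (3) holds}. \tag{8}$$

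The first estimate concerns the Newton remainder

$$R(z):=H(z)-H'(z)(z-z^*). \tag{9}$$

**Proposition 2.** *We have $R(z)=o(\varepsilon)$. If (3) holds and $F'$ is Lipschitz continuous near $y^*$, then $R(z)=O(\varepsilon^2)$.*

*Proof.* Let $W:=\Pi(Y)+D(x^*-Y)$. This is the value at $x^*$ of the affine piece of $\Pi$ that is active at $Y$:

$$W_i=\begin{cases}a_i&\text{if }Y_i\le a_i,\\ x_i^*&\text{if }a_i<Y_i<b_i,\\ b_i&\text{if }Y_i\ge b_i.\end{cases} \tag{10}$$

Put $y:=p(z)$. Taking $(v,h)=(-u,x^*-x)$ in (4) gives $h-Sv=x^*-Y$, and hence

$$y+p'(z)(z^*-z)=\mathbb EW. \tag{11}$$

Outside $B$, the three cases of (10) force $x_i^*\le a_i$, $a_i\le x_i^*\le b_i$ and $x_i^*\ge b_i$, respectively. Thus $W=y^*$ outside $B$. Since $W$ takes its values in a finite subset of $\mathbb R^n$ that does not depend on $z$, we get $\mathbb EW-y^*=O(\mathbb P(B))$.

The first block of $R(z)$ is zero. By (5), (11) and $x^*=y^*-F(y^*)$, the second block is

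$$\big[F(y)-F(y^*)-F'(y)(y-y^*)\big]+(M-I)(\mathbb EW-y^*).$$

As $y-y^*=O(\varepsilon)$, the bracket is $o(\varepsilon)$, and it is $O(\varepsilon^2)$ if $F'$ is Lipschitz continuous near $y^*$. The other term is $O(\mathbb P(B))$, so (8) finishes the proof. □

BVI is called *R-regular* at $x^*$ if $M^*_{\mathcal I\mathcal I}$ is nonsingular and the Schur complement

$$Q:=M^*_{\mathcal J\mathcal J}-M^*_{\mathcal J\mathcal I}(M^*_{\mathcal I\mathcal I})^{-1}M^*_{\mathcal I\mathcal J}$$

is a $P$-matrix. This agrees with the definition in [14]: the transposition used there changes no principal minor, and the conditions on $F_i(y^*)$ listed there follow from $F(y^*)=y^*-x^*$.

**Proposition 3.** *If BVI is R-regular at $x^*$, then*

$$H'(z)^{-1}\text{ exists and is uniformly bounded for }z\in Z\text{ near }z^*. \tag{12}$$

*Proof.* For $\mathcal K\subseteq\mathcal J$, Schur's determinant formula gives

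$$\det M^*_{\mathcal I\cup\mathcal K,\,\mathcal I\cup\mathcal K}=\det M^*_{\mathcal I\mathcal I}\,\det Q_{\mathcal K\mathcal K}. \tag{13}$$

These minors are therefore nonzero and have a common sign $\omega\in\{1,-1\}$. Since $M\to M^*$, (7) yields a constant $m>0$ such that, for $z$ near $z^*$, we have $\omega\det M_{\mathcal A\mathcal A}\ge m$ outside $B$. All minors of $M$ stay bounded, so (6) and (8) give

$$\omega\det H'(z)\ge m-O(\mathbb P(B))\ge m/2$$

for $z$ near $z^*$. As $H'(z)$ is bounded, Cramer's rule gives (12). □

## 4. The smoothing Newton method

We recall the method of [14]. Fix $\bar u\in\mathbb R^n_{++}$ and $\gamma\in(0,1)$ with $\theta:=1-\gamma\|\bar u\|>0$. Put $\bar z:=(\bar u,0)$ and

$$\psi(z):=\|H(z)\|^2,\qquad\beta(z):=\gamma\min\{1,\psi(z)\},\qquad\Omega:=\{z:u\ge\beta(z)\bar u\}.$$

The set $\Omega$ is closed. On the open subset of $Z$ where $H'$ is nonsingular, define the continuous map

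$$d(z):=H'(z)^{-1}\big(\beta(z)\bar z-H(z)\big).$$

By (5), the $u$-part of $z+\alpha d(z)$ is

$$(1-\alpha)u+\alpha\beta(z)\bar u. \tag{14}$$

**Algorithm 1** (Qi, Sun and Zhou).

*Step 0.* Fix $\delta\in(0,1)$, $\sigma\in(0,\frac12)$ and $x^0\in\mathbb R^n$. Set $z^0:=(\bar u,x^0)$ and $k:=0$.

*Step 1.* Stop if $H(z^k)=0$. Otherwise compute $d(z^k)$.

*Step 2.* Find the least integer $l=l_k\ge0$ for which $z=z^k$ satisfies

$$\psi(z+\delta^ld(z))\le(1-2\sigma\theta\delta^l)\,\psi(z). \tag{15}$$

*Step 3.* Set $z^{k+1}:=z^k+\delta^{l_k}d(z^k)$, increase $k$ by one and return to Step 1.

Since $\psi>0$ on $Z$, the stopping test is never met at a point of $Z$.

## 5. Global convergence

The following hypothesis is Assumption 2 of [14].

**Assumption 1.** *$H'(z)$ is nonsingular at every $z\in Z\cap\Omega$ that is an iterate or an accumulation point of the iterates.*

**Theorem 1.** *Under Assumption 1, Algorithm 1 generates an infinite sequence in $Z\cap\Omega$, and every accumulation point of this sequence is a zero of $H$.*

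*Proof.* Let $z\in Z$ with $H'(z)$ nonsingular. From $\beta(z)\le\gamma\|H(z)\|$ and $\|u\|\le\|H(z)\|$ we get

$$\psi'(z)d(z)=2\beta(z)u^T\bar u-2\psi(z)\le-2\theta\psi(z)<-2\sigma\theta\psi(z).$$

So (15) holds strictly at $z$ for some $l$. By continuity, it holds with this same $l$ throughout a neighbourhood of $z$.

We have $z^0\in Z\cap\Omega$. If $z^k\in Z\cap\Omega$, then $z^{k+1}$ is well defined by the preceding paragraph, and $\psi(z^{k+1})<\psi(z^k)$. By (14), $u^{k+1}\ge\beta(z^k)\bar u>0$. Since $\beta(z^k)\ge\beta(z^{k+1})$, it follows that $z^{k+1}\in Z\cap\Omega$. This proves the first claim.

Let $\tilde z$ be an accumulation point, so that $\psi(z^k)\downarrow\psi(\tilde z)$ and $\tilde z\in\Omega$. Suppose $\psi(\tilde z)>0$. Then $\tilde u\ge\beta(\tilde z)\bar u>0$, and the first paragraph applies at $\tilde z$. It gives an $l$ such that $l_k\le l$ for infinitely many $k$. For these $k$ we have $\psi(z^{k+1})\le(1-2\sigma\theta\delta^l)\psi(z^k)$. Hence $\psi(z^k)\to0$, a contradiction. □

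## 6. Superlinear and quadratic convergence

**Theorem 2.** *Let Assumption 1 hold, and let $z^*$ be an accumulation point of $\{z^k\}$ that satisfies (12). Then $z^k\to z^*$, with*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad u_i^{k+1}=o(u_i^k)\quad(i\in N). \tag{16}$$

*If also $R(z)=O(\|z-z^*\|^2)$ as $z\to z^*$ in $Z$, then*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad u_i^{k+1}=O\big((u_i^k)^2\big)\quad(i\in N). \tag{17}$$

*Proof.* By Theorem 1, $H(z^*)=0$. Let $z\to z^*$ in $Z$, and put $\varepsilon:=\|z-z^*\|$. Both $H'(z)$ and its inverse are bounded, and $R(z)=o(\varepsilon)$ by Proposition 2. So (9) gives

$$\psi(z)\asymp\varepsilon^2. \tag{18}$$

The full step $z^+:=z+d(z)$ lies in $Z$ by (14), and

$$z^+-z^*=H'(z)^{-1}\big(\beta(z)\bar z-R(z)\big)=O\big(\varepsilon^2+\|R(z)\|\big)=o(\varepsilon). \tag{19}$$

Applying (18) at $z^+$ and at $z$, we get $\psi(z^+)=o(\psi(z))$. Since $1-2\sigma\theta>0$, there is a ball about $z^*$ in which every $z\in Z$ satisfies both (15) with $l=0$ and $\|z^+-z^*\|\le\varepsilon/2$. Some iterate lies in this ball. From then on all steps are full steps, and $z^k\to z^*$.

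Put $\varepsilon_k:=\|z^k-z^*\|$. By (19), $\varepsilon_{k+1}=o(\varepsilon_k)$, and $\varepsilon_{k+1}=O(\varepsilon_k^2)$ under the additional hypothesis. For large $k$, (14) and (18) give

$$u_i^{k+1}=\gamma\psi(z^k)\bar u_i\asymp\varepsilon_k^2.$$

So the rates for $u_i^k$ follow from those for $\varepsilon_k$. □

We can now prove the main theorem. For the densities of Examples 1–3, it is exactly [14, Theorem 10].

**Theorem 3.** *Let $\rho$ be a density with a finite absolute mean, and assume one of the following:*

*(i) $F'(p(z))$ is a $P$-matrix for every $z\in Z\cap\Omega$;*

*(ii) $F'(p(z))$ is a $P_0$-matrix for every $z\in Z\cap\Omega$, $\rho$ is positive everywhere (as in Examples 1 and 2), and for each $i$ at least one of $a_i,b_i$ is finite.*

*Then Algorithm 1 generates an infinite sequence $\{z^k\}$, and every accumulation point $z^*=(u^*,x^*)$ satisfies $H(z^*)=0$. If BVI is R-regular at $x^*$, then $z^k\to z^*$ and (16) holds. If, in addition, $F'$ is Lipschitz continuous near $\Pi(x^*)$ and $\rho$ satisfies (3) (as in Examples 1–3), then (17) holds.*

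*Proof.* Proposition 1 gives Assumption 1, so Theorem 1 applies. Propositions 3 and 2 supply the two further hypotheses of Theorem 2. □

The proof of the main theorem is now complete. The rest of this section recovers the other local convergence statements of [14].

*Remark 1.* Theorems 8 and 9 of [14] allow a general density and place hypotheses on $H$ instead. They follow from Theorem 2, Proposition 3 and two observations.

(i) Suppose that every element of the Clarke Jacobian $\partial H(z^*)$ is nonsingular. Then (12) holds. Otherwise the bounded matrices $H'(z)$ would have a singular limit along some sequence $z\to z^*$ in $Z$, and this limit lies in $\partial H(z^*)$ by definition.

(ii) Suppose that $H$ is strongly semismooth at $z^*$. By the definition used in [14],

$$H'(z^*+h)h-H'(z^*;h)=O(\|h\|^2)\qquad(h\to0,\ z^*+h\in Z),$$

where $H'(z^*;h)$ is the directional derivative. Replace $h$ by $th$, divide by $t$ and integrate over $0<t\le1$. This gives $H(z^*+h)-H'(z^*;h)=O(\|h\|^2)$. Subtracting the two estimates yields $R(z^*+h)=O(\|h\|^2)$.

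**Corollary 1** (cf. [14, Corollary 1]). *Suppose that $F$ is a uniform $P$-function on $X$, that is, for some $\nu>0$,*

$$\max_i\,(y_i-y_i')(F_i(y)-F_i(y'))\ge\nu\|y-y'\|^2\qquad(y,y'\in X). \tag{20}$$

*Then $H$ has a unique zero $z^*=(0,x^*)$, the iterates converge to it, and (16) holds. If also (3) holds and $F'$ is Lipschitz continuous near $\Pi(x^*)$, then (17) holds.*

*Proof.* Difference quotients in (20) give $\max_ih_i(F'(y)h)_i\ge\nu\|h\|^2$ in the interior of $X$, and by continuity on all of $X$. By a theorem of Fiedler and Pták [5], a matrix $L$ is a $P$-matrix if and only if $\max_ih_i(Lh)_i>0$ for all $h\ne0$. So $F'(y)$ is a $P$-matrix on $X$, and by (13) R-regularity holds at every zero of $H$. By Theorem 3, it remains to show that $\{z^k\}$ is bounded and that $H$ has at most one zero.

Let $y=p(u,x)$ and $y'=p(u,x')$. For fixed $u$, $p_i$ is a nondecreasing, $1$-Lipschitz function of $x_i$ alone. Hence $(y_i-y_i')\big((x_i-y_i)-(x_i'-y_i')\big)\ge0$ for every $i$, and (20) yields

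$$\nu\|y-y'\|\le\|G(u,x)-G(u,x')\|.$$

Taking $u=0$ shows that two zeros of $H$ have the same $y$, and so the same $x=y-F(y)$. Next, $u^k$ and $G(z^k)$ are bounded because $\psi(z^k)$ decreases. Taking $(u,x)=z^k$ and $x'=0$ shows that $y^k:=p(z^k)$ is bounded. Therefore $x^k=G(z^k)+y^k-F(y^k)$ is bounded too. □

## 7. Conclusions

The iterates of the Qi–Sun–Zhou method stay in the region where $H$ is smooth, and the convergence proof needs derivatives only there. Near a solution $z^*$, the randomly perturbed point $Y$ selects an affine piece of the projection that is also active at $x^*$, except on an event of probability at most $n\tau(r/\|z-z^*\|)$. Such pieces have no linearization error at $x^*$, and under R-regularity the corresponding minors share one sign. These two facts yield the local theory. The smoothing function enters it only through the tail of its density.
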